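# EXTRAPOLATED AVERAGED PROJECTIONS ONTO LINEAR VARIETIES CAN MATCH ANY PRESCRIBED POLYNOMIAL ACCELERATION WITHOUT OVERSHOOT

Claude

*Autonomous unpublished manuscript*

## Abstract

Owens and Jones (1977) proved weak convergence of a projection algorithm for the minimum norm solution of consistent bounded linear constraints in Hilbert space. Each step is extrapolated by a factor confined to a computable interval. This paper treats their algorithm for two constraints, and its averaged form for any number. Given any polynomial acceleration of degree $n$, the factors can be chosen on-line, inside the interval, so that after $n$ steps neither the error nor the constraint residual exceeds that of the acceleration, on any problem. Consequently $2n-1$ such steps match $n$ conjugate gradient steps, and no deterministic rule based on the same scalar data can guarantee this with fewer. Exact arithmetic is assumed throughout.

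## 1. Introduction

Many linear-quadratic control problems amount to finding the point $x_\infty$ that attains

$$\min\{\|x\| : L_ix=b_i,\ 1\le i\le m\},\qquad m\ge2, \tag{1}$$

where the $L_i$ are bounded linear maps from a real Hilbert space $H$ into real Hilbert spaces. Owens and Jones (1977) solve (1) by successive projections, lengthening each step by a factor $\lambda\in[1,\lambda^*]$. The upper limit $\lambda^*$ is the exact line search for the distance to $x_\infty$, so such a step never overshoots. Their theorem gives weak convergence, convergence of the residuals of compact constraints, and a minimum norm property of each iterate. It gives no rate and does not say how to choose the factors.

Weak convergence was extended to affine-convex problems by Bauschke, Combettes and Kruk (2006). For $m=2$ the choice $\lambda=\lambda^*$ is known to converge strongly (see Gearhart and Koshy, 1989; Bauschke et al., 2003). If $a>0$ is the squared sine of the Friedrichs angle, this choice and the best constant factor both guarantee the contraction ratio $(1-a)/(1+a)$ (Bauschke et al., 2016). The better ratio $(1-\sqrt a)/(1+\sqrt a)$ has been obtained by leaving the scheme. One can over-relax both projections (Fält and Giselsson, 2017), use conjugate directions (Craig, 1955; Thao, 2025), or take Chebyshev steps without imposing the limit $\lambda^*$ (Young, 1953; Gonzaga, 2016).

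This paper shows that the limit costs nothing. Every fixed polynomial acceleration is matched by factors in $[1,\lambda^*]$, in the same number of steps, with constant one, on each individual problem, and in a whole family of norms at once. For $m=2$ the result concerns the original algorithm. For $m>2$ its cyclic projections are replaced by their average, and the result is shown to fail for the cyclic form.

## 2. Problem Formulation

Let $D_i=\{x:L_ix=b_i\}$, let $P_i$ be the projection onto $D_i$, and let $Q_i$ be the orthogonal projection onto $N(L_i)^\perp$. Except in section 3.3, assume that $D_1\cap\dots\cap D_m\neq\emptyset$. Starting from $r_0=P_10$, consider

$$s_\ell=P_1\Big(\frac1{m-1}\sum_{i=2}^mP_ir_\ell\Big),\qquad r_{\ell+1}=r_\ell+\lambda_\ell(s_\ell-r_\ell), \tag{2}$$

and put

$$\delta_\ell^2=\frac1{m-1}\sum_{i=2}^m\|P_ir_\ell-r_\ell\|^2,\qquad \eta_\ell=\|s_\ell-r_\ell\|,\qquad \lambda_\ell^*=\frac{\delta_\ell^2}{\eta_\ell^2}, \tag{3}$$

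with $\lambda_\ell^*=1$ if $\eta_\ell=0$. For $m=2$ this is exactly the Owens-Jones algorithm. For $m>2$ it is their two-constraint algorithm applied, in the manner of Pierra (1984), to the varieties $\{(x,\dots,x):x\in D_1\}$ and $D_2\times\dots\times D_m$ in $H^{m-1}$. The *residual* $\delta_\ell$ controls all the constraints, since $\|L_ir_\ell-b_i\|\le\sqrt{m-1}\,\|L_i\|\,\delta_\ell$.

A factor is *admissible* if $1\le\lambda_\ell\le\lambda_\ell^*$. A *rule* is a deterministic prescription, the same for all problems, giving $\lambda_\ell$ as a function of the numbers $\delta_j,\eta_j$, $j\le\ell$. It is admissible if it always yields admissible factors.

Write $M=\bigcap_iN(L_i)$, $X=N(L_1)\cap M^\perp$ and $e_\ell=r_\ell-x_\infty$. A feasible point solves (1) exactly when it is orthogonal to $M$. Since $r_0\perp N(L_1)$, it follows that $e_0\in X$. The operator

$$A=\frac1{m-1}\sum_{i=2}^m(I-Q_1)Q_i\Big|_X$$

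maps $X$ into itself and satisfies $\langle Av,w\rangle=(m-1)^{-1}\sum_{i\ge2}\langle Q_iv,Q_iw\rangle$. It is therefore self-adjoint and injective, with $0\le A\le I$. From $P_ix=x-Q_i(x-x_\infty)$ one obtains

$$e_{\ell+1}=(I-\lambda_\ell A)e_\ell,\qquad \delta_\ell^2=\langle Ae_\ell,e_\ell\rangle,\qquad \eta_\ell=\|Ae_\ell\|. \tag{4}$$

Hence $\theta_\ell:=1/\lambda_\ell^*$ lies in $(0,1]$. The spectral measure $\sigma_\ell$ of $A$ at $e_\ell$ is carried by $(0,1]$, and

$$d\sigma_{\ell+1}=(1-\lambda_\ell t)^2\,d\sigma_\ell,\qquad \int t(t-\theta_\ell)\,d\sigma_\ell=0. \tag{5}$$

A *weight* is a bounded Borel function $\psi:(0,1]\to[0,\infty)$, and $\|v\|_\psi^2=\langle\psi(A)v,v\rangle$. For $v=e_\ell$, the weights $1$ and $t$ give the error and the residual.

Let $\Pi_n$ be the set of real polynomials $p$ of degree at most $n$ with $p(0)=1$. A *polynomial acceleration* is a scheme whose error is $p(A)e_0$ for some such $p$. The shortest vector in $\{p(A)e_0:p\in\Pi_n\}$ is denoted by $e_n^{CG}$. It is the error after $n$ steps of Craig's conjugate gradient method.

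Two lemmas are needed. The first is a form of Chebyshev's integral inequality.

**Lemma 1**

*If $\psi$ is a nondecreasing weight, then*

$$\int\psi(t)\,t(t-\theta_\ell)\,d\sigma_\ell\ge0. \tag{6}$$

*If $\psi$ is a nonincreasing weight and $\lambda_\ell$ is admissible, then*

$$\|e_\ell\|_\psi^2-\|e_{\ell+1}\|_\psi^2\ge\lambda_\ell\int\psi(t)\,t\,d\sigma_\ell\ge0. \tag{7}$$

**Proof**

By (5), the integral in (6) equals $\int(\psi(t)-\psi(\theta_\ell))\,t(t-\theta_\ell)\,d\sigma_\ell$. This is nonnegative for nondecreasing $\psi$ and nonpositive for nonincreasing $\psi$. Since $0<\lambda_\ell\le1/\theta_\ell$,

$$1-(1-\lambda_\ell t)^2\ge\lambda_\ell t-\frac{\lambda_\ell}{\theta_\ell}\,t(t-\theta_\ell).$$

Integration against $\psi\,d\sigma_\ell$ gives (7). Q.E.D.

The second lemma selects the factors. Let $\mathcal W_k$ be the set of real polynomials $W$ of degree exactly $2k$ with $W(0)=1$ and $W\ge0$ on $[0,\infty)$.

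**Lemma 2**

*Let $k\ge1$, $W\in\mathcal W_k$ and $0<\theta\le1$. Then one can construct $\lambda\in[1,1/\theta]$, $c\ge0$ and $W^+\in\mathcal W_{k-1}$ such that*

$$(1-\lambda t)^2\,W^+(t)+c\,t(t-\theta)\le W(t),\qquad 0\le t\le1. \tag{8}$$

**Proof**

Suppose first that $k\ge2$. If $W$ has a zero in $[\theta,\infty)$, let $\tau$ be the largest one and put $c=0$. Otherwise $W(t)/(t(t-\theta))$ is positive on $(\theta,\infty)$ and, as $\deg W>2$, tends to infinity at both ends. In that case put

$$c=\min_{t>\theta}\frac{W(t)}{t(t-\theta)} \tag{9}$$

and let $\tau$ be the largest minimizer.

In either case, $V(t)=W(t)-c\,t(t-\theta)$ has degree $2k$, with $V(0)=1$ and $V(\tau)=0$. It is nonnegative on $(\theta,\infty)$ by the choice of $c$, and on $[0,\theta]$ because $t(t-\theta)\le0$ there. The zero $\tau\ge\theta>0$ is therefore at least double, and

$$W^+(t)=\frac{V(t)}{(1-t/\tau)^2}\in\mathcal W_{k-1},\qquad \lambda=\max\{1,1/\tau\}\in[1,1/\theta]. \tag{10}$$

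Since $(1-\lambda t)^2\le(1-t/\tau)^2$ on $[0,1]$, (8) follows.

Now let $k=1$, so that $W(t)=1+\beta t+\gamma^2t^2$ with $\gamma>0$. The inequality $W(1/\gamma)\ge0$ gives $\beta\ge-2\gamma$, whence $W(t)\ge(1-\gamma t)^2$ for $t\ge0$. Take $W^+=1$ and let $\lambda$ be the point of $[1,1/\theta]$ nearest to $\gamma$. If $\gamma\le1/\theta$, then (8) holds with $c=0$. If $\gamma>1/\theta$, then $\lambda=1/\theta$ and

$$(1-\gamma t)^2=(1-\lambda t)^2+2\lambda(\gamma-\lambda)\,t(t-\theta)+(\gamma-\lambda)^2t^2,$$

so (8) holds with $c=2\lambda(\gamma-\lambda)$. Q.E.D.

Let $\Sigma\subset[0,1]$ be the closed support of $\sigma_0$. For a polynomial $p$, define its nonincreasing envelope

$$\hat p(t)=\max\{|p(s)|:s\in\Sigma,\ s\ge t\},$$

an empty maximum being zero. The main result can now be stated.

**Theorem 1**

*Consider iteration (2) on problems with $D_1\cap\dots\cap D_m\ne\emptyset$. No compactness or angle condition is imposed.*

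*(a) For all admissible factors, $r_\ell\to x_\infty$ strongly and $\|e_\ell\|$ is nonincreasing. Each $r_\ell$ is the minimum norm solution of $L_1x=b_1$, $L_ix=L_ir_\ell$, $2\le i\le m$.*

*(b) For every $n\ge1$ and $p\in\Pi_n$ there is an admissible rule, using only the numbers $\lambda_j^*$, such that on every problem and for every nondecreasing weight $\psi$,*

$$\|e_n\|_\psi\le\|p(A)e_0\|_\psi. \tag{11}$$

*In particular, $\|e_n\|\le\|p(A)e_0\|$ and $\delta_n\le\|A^{1/2}p(A)e_0\|$ hold together.*

*(c) For every $n\ge1$ there is an admissible rule such that on every problem and for every nondecreasing weight $\psi$,*

$$\|e_{2n-1}\|_\psi\le\|e_n^{CG}\|_\psi. \tag{12}$$

*(d) There is a single admissible rule, with no parameters and no prescribed stopping time, such that on every problem and for every $k\ge1$,*

$$\|e_k\|\le\inf\{\|\hat p(A)e_0\|:p\in\Pi_{\lceil k/8\rceil}\}. \tag{13}$$

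**Proof**

(a) With $\psi=1$, (7) shows that $\|e_\ell\|$ is nonincreasing and that $\sum\delta_\ell^2\le\|e_0\|^2$. With $\psi$ the indicator of $(0,s]$, it shows that $\sigma_\ell((0,s])\le\sigma_0((0,s])$. Hence

$$\|e_\ell\|^2\le\sigma_0((0,s])+\delta_\ell^2/s.$$

Letting $\ell\to\infty$ and then $s\to0$ gives $e_\ell\to0$. The minimum norm property holds because $r_\ell=x_\infty+e_\ell$ lies in $D_1\cap M^\perp$.

(b) Let $d=\deg p$ and $W_0=p^2\in\mathcal W_d$. At step $\ell<d$, apply Lemma 2 to $W_\ell\in\mathcal W_{d-\ell}$ and the observed value $\theta_\ell$. This produces an admissible factor $\lambda_\ell$, a number $c_\ell\ge0$ and the next polynomial $W_{\ell+1}$. None of these depends on $\psi$. By (5), (8) and (6), in that order,

$$\begin{aligned}\int\psi W_{\ell+1}\,d\sigma_{\ell+1}&=\int\psi\,(1-\lambda_\ell t)^2W_{\ell+1}\,d\sigma_\ell\\&\le\int\psi W_\ell\,d\sigma_\ell-c_\ell\int\psi\,t(t-\theta_\ell)\,d\sigma_\ell\\&\le\int\psi W_\ell\,d\sigma_\ell.\end{aligned} \tag{14}$$

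Since $W_d=1$, it follows that $\|e_d\|_\psi^2\le\int\psi p^2\,d\sigma_0$. For $\ell\ge d$ take $\lambda_\ell=1$, which increases no weighted norm. This proves (11).

(c) Take $\lambda_\ell=1$ for $\ell<n-1$. Before $\lambda_{n-1}$ is chosen, the numbers

$$\delta_\ell^2=\int t(1-t)^{2\ell}\,d\sigma_0,\qquad \eta_\ell^2=\int t^2(1-t)^{2\ell}\,d\sigma_0,\qquad 0\le\ell\le n-1,$$

are available. The integrands vanish at zero and have degrees $1,2,\dots,2n$. They thus form a basis for the polynomials of degree at most $2n$ that vanish at zero. The data therefore determine the function

$$p\mapsto\int(p^2-1)\,d\sigma_0=\|p(A)e_0\|^2-\|e_0\|^2$$

on $\Pi_n$. Let $p$ minimize it, ties being broken by the least Euclidean norm of the coefficients. Then $p(A)e_0=e_n^{CG}$.

The proof of (b) is valid from any starting error in $X$. Applying that rule with this $p$ from $e_{n-1}$ gives

$$\|e_{2n-1}\|_\psi\le\|(I-A)^{n-1}p(A)e_0\|_\psi\le\|e_n^{CG}\|_\psi.$$

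(d) Run rule (c) with $n=1,2,4,\dots$ in turn, each stage starting where the previous one ended. The stage with $n=2^j$ ends at iteration $k_j=2^{j+2}-j-3$. Given $k\ge1$, choose $j$ with $k_j\le k<k_{j+1}$. Then $k<2^{j+3}$, so $\lceil k/8\rceil\le2^j$.

Let $v$ be the error at the start of that stage. By (5), its spectral measure is carried by $\Sigma$. Hence, for $p\in\Pi_{2^j}$,

$$\|e_k\|\le\|e_{k_j}\|\le\|p(A)v\|\le\|\hat p(A)v\|\le\|\hat p(A)e_0\|.$$

The last inequality is (7) with the nonincreasing weight $\hat p^{\,2}$. Q.E.D.

Neither the class of weights in (b) nor the number of steps in (c) can be improved.

**Theorem 2**

*(a) If a weight $\psi$ is not nondecreasing, there are a problem and a polynomial $p\in\Pi_1$ for which every admissible factor violates (11) with $n=1$.*

*(b) For every $n\ge2$ and every rule, admissible or not, there is a problem with $e_n^{CG}=0$ and $e_{2n-2}\ne0$.*

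**Proof**

Every injective self-adjoint $A$ with $0\le A\le I$ on a real Hilbert space $X$, together with any $e_0\in X$, arises from a problem (1). To see this, take $H=X\times X$, $L_1(x,y)=y$, $b_1=0$ and

$$L_i(x,y)=A^{1/2}x+(I-A)^{1/2}y,\qquad b_i=-A^{1/2}e_0,\qquad i\ge2. \tag{15}$$

For $i\ge2$ one has $L_iL_i^*=I$, so $Q_i=L_i^*L_i$ and $(I-Q_1)Q_i(x,0)=(Ax,0)$. Also $r_0=0$ and $x_\infty=(-e_0,0)$.

(a) Choose $t_1<t_2$ with $\psi(t_1)>\psi(t_2)$, and take $A=\operatorname{diag}(t_1,t_2)$, $e_0=(1,1)$. Then $t_1<\theta_0<t_2$. By (5), the convex function $f(\lambda)=\|(I-\lambda A)e_0\|_\psi^2$ satisfies

$$f'(\lambda_0^*)=2\lambda_0^*\,(\psi(t_2)-\psi(t_1))\,t_2(t_2-\theta_0)<0.$$

For $\gamma$ slightly greater than $\lambda_0^*$, it follows that $f(\gamma)<f(\lambda)$ for all $\lambda\le\lambda_0^*$. Take $p(t)=1-\gamma t$.

(b) Let $\pi_j$ be the monic Legendre polynomials on $[0,1]$. For small $|\xi|$, the polynomial $\pi_n+\xi\pi_{n-1}$ has $n$ simple zeros $t_1,\dots,t_n$ in $(0,1)$, and it is orthogonal to all polynomials of degree at most $n-2$. The interpolatory quadrature formula at these nodes is therefore exact up to degree $2n-2$. Its coefficients $w_i$ are positive, being the integrals of the squared Lagrange polynomials.

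Take $A=\operatorname{diag}(t_i)$ and $e_0=(\sqrt{w_i/t_i})_i$. Then $e_n^{CG}=0$ and

$$\langle A^je_0,e_0\rangle=1/j,\qquad 1\le j\le2n-1.$$

By (4) and induction, $\delta_\ell$, $\eta_\ell$ and $\lambda_\ell$ are independent of $\xi$ for $\ell\le n-2$. Since $\pi_n$ and $\pi_{n-1}$ have no common zero, a given number is a node for at most one $\xi$. Thus $\xi$ can be chosen so that $\lambda_\ell t_i\ne1$ for all $i$ and all $\ell\le n-2$. All $n$ components of $e_{n-1}$ are then nonzero, and each of the next $n-1$ steps removes at most one. Q.E.D.

Averaging cannot be replaced by the original cyclic order when $m>2$. Take $m=3$ and $D_1=H=\mathbb R^2$. Let $D_2$ and $D_3$ be distinct, non-perpendicular lines meeting at $x_\infty\neq0$, with $0\in D_2$. The cyclic algorithm then has $\lambda^*=1$ at every step and never reaches $x_\infty$, although $e_2^{CG}=0$.

Part (a) of Theorem 1 is of a known type (compare Bauschke et al., 2003) and is included for completeness. The contribution is part (b), from which (c) and (d) are derived. Lowering a nonnegative polynomial until it acquires a double zero is a familiar device in moment theory (see Karlin and Shapley, 1953). Extracting spectral information from earlier gradient steps, as in (c), is the idea behind the method of Fletcher (2012). The doubling in (d) is standard.

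Computationally, the rules need no projections and no stored vectors beyond those of (2). Rule (b) adds only the scalar operations (9) and (10). These, and especially the moment calculation in (c), may be ill-conditioned for large $n$, and no claim is made about rounding errors.

## 3. Illustrative Applications

Different choices of $p$ turn Theorem 1 into specific comparisons and rates. Below, rules (b), (c) and (d) are those of that theorem.

### 3.1 Comparison with Other Projection Methods

Let $m=2$. Consider any method that starts from $r_0$ and forms new points by affine combinations, by $P_1$, and by at most $n$ applications of $P_2$. After $j$ applications of $P_2$, each of its points satisfies

$$x-x_\infty=p(A)e_0-Q_2\,q(A)e_0,\qquad p\in\Pi_j,\quad \deg q<j,$$

with $q=0$ when $j=0$. Indeed, affine combinations preserve this form, $P_2$ replaces $(p,q)$ by $(p,p)$, and $P_1$ replaces it by $(p-tq,0)$. The output $x$ therefore satisfies

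$$P_1x-x_\infty=\tilde p(A)e_0\quad\text{for some }\tilde p\in\Pi_n.$$

If the coefficients of the method are fixed in advance, so is $\tilde p$. Rule (b) then gives, on every problem,

$$\|r_n-x_\infty\|\le\|P_1x-x_\infty\|\le\|x-x_\infty\|. \tag{16}$$

This covers the Douglas-Rachford method, generalized alternating projections and momentum methods, with arbitrary predetermined parameters. If the coefficients are chosen adaptively, in any manner, rule (c) gives (16) with $r_{2n-1}$ in place of $r_n$.

### 3.2 Rates of Convergence

Let $S\subset[0,1]$ be compact and nonempty. Let $\varphi\ge0$ be continuous and nondecreasing on $[0,1]$, with $\varphi(0)=0$ if $0\in S$. Consider the class of problems with $\Sigma\subset S$ and $e_0=\varphi(A)w$, $\|w\|\le1$, and put

$$\varepsilon_n=\min_{p\in\Pi_n}\max_{t\in S}\varphi(t)|p(t)|.$$

Rule (b), with the minimizing polynomial, gives $\|e_n\|\le\varepsilon_n$. Since $\varphi\hat p\le\max_S\varphi|p|$ on $\Sigma$, rule (d) gives $\|e_k\|\le\varepsilon_{\lceil k/8\rceil}$ for all $k$, without knowledge of $S$ or $\varphi$.

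The value $\varepsilon_n$ is also the worst-case error of conjugate gradients, by a classical argument (compare Nemirovsky, 1992). If $\varepsilon_n>0$, the Hahn-Banach theorem in $C(S)$ supplies a signed measure $\rho$ of total variation one such that $\int p\varphi\,d\rho=\varepsilon_n$ for all $p\in\Pi_n$. In (15), let $A$ be multiplication by $t$ on $L_2(S\setminus\{0\},|\rho|)$ and let $w=1$. The Cauchy-Schwarz inequality gives $\|e_n^{CG}\|\ge\varepsilon_n$. Thus, on each such class, *admissible extrapolation attains exactly the worst-case error of conjugate gradients in the same number of steps*.

If $\Sigma\subset[a,1]$ with $0<a<1$, rule (b) with the shifted Chebyshev polynomial gives

$$\|e_n\|\le\frac{\|e_0\|}{T_n\!\left(\frac{1+a}{1-a}\right)}\le2\left(\frac{1-\sqrt a}{1+\sqrt a}\right)^n\|e_0\|. \tag{17}$$

For problems with no spectral gap, define $p_n\in\Pi_n$ by

$$p_n(\sin^2\omega)=\frac{\sin((2n+1)\omega)}{(2n+1)\sin\omega}.$$

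On $[0,1]$ one has $|p_n|\le1$ and $\sqrt t\,|p_n(t)|\le1/(2n+1)$. Rule (b) therefore gives, on every consistent problem,

$$\delta_n\le\frac{\|e_0\|}{2n+1}. \tag{18}$$

For comparison, the general residual rate of unextrapolated projections is $o(n^{-1/2})$, and that exponent is sharp (Reich and Zalas, 2023).

If $e_0=A^\nu w$ with $\nu>0$, put $j=\lceil2\nu\rceil$ and $n=\lceil k/8\rceil$. Using $p=(p_{\lfloor n/j\rfloor})^j$ in (13) shows that rule (d) satisfies

$$\|e_k\|\le(8j/k)^{2\nu}\,\|w\|,\qquad k\ge1. \tag{19}$$

### 3.3 Inconsistent Constraints

The residual bound of rule (b) does not need a feasible point. Assume only that each $D_i$ is nonempty. Give $H^{m-1}$ the norm $\|z\|^2=(m-1)^{-1}\sum\|z_i\|^2$, and define

$$z(x)=(x-P_ix)_{i\ge2},\qquad Cv=(Q_iv)_{i\ge2}\quad(v\in N(L_1)),\qquad B=CC^*.$$

Then $0\le B\le I$, $s_\ell-r_\ell=-C^*z(r_\ell)$ and $z(r_{\ell+1})=(I-\lambda_\ell B)z(r_\ell)$.

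The spectral measure $\mu_\ell$ of $B$ at $z(r_\ell)$ has mass $\delta_\ell^2$ and first moment $\eta_\ell^2$. If $\eta_\ell>0$, it follows that

$$\int t(t-\theta_\ell)\,d\mu_\ell=\int(t-\theta_\ell)^2\,d\mu_\ell\ge0.$$

If $\eta_\ell=0$, then $\mu_\ell$ is concentrated at zero and the left side vanishes. Hence (14) holds with $\psi=1$ and $\mu_\ell$ in place of $\sigma_\ell$, and $\delta_n\le\|p(B)z(r_0)\|$.

For $x\in D_1$ one has $z(r_0)=z(x)+C(r_0-x)$, and $\|p_n(B)C\|^2=\|Bp_n(B)^2\|\le(2n+1)^{-2}$. With $p=p_n$, therefore,

$$\delta_n\le\inf_{x\in D_1}\left\{\|z(x)\|+\frac{\|x-r_0\|}{2n+1}\right\}. \tag{20}$$

### 3.4 Optimal Control with Terminal Constraints

In the terminal constraint and minimum energy problems of Owens and Jones (1977), $m=2$, $D_1$ represents the state equations, and $L_2$ has finite rank $q\ge1$. As $A$ is injective and has rank at most $q$, it follows that $\dim X\le q$ and $e_q^{CG}=0$. If the constraints can be met, rule (c) thus finds the optimal control exactly in $2q-1$ admissible steps. The corresponding counts for gradient methods in two and three dimensions are obtained by Yuan (2006) and Xie et al. (2026).

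## 4. Illustrative Examples

### 4.1 Failure of Simple Truncation

It is not enough to cut prescribed factors down to $\lambda^*$. In (15) take $A=\operatorname{diag}(1/5,1)$ and $e_0=(\sqrt5,\sqrt{11})$, and let $p(t)=(1-4t/3)^2$. Here $\lambda_0^*=15/14$, so the prescribed factor $4/3$ is inadmissible. Truncation gives the factors $15/14$ and $4/3$, and a larger error than $p$ does (Table 1).

Lemma 2 instead produces the identity

$$\left(1-\tfrac43t\right)^4=(1-t)^2\left(1-\tfrac{256}{81}t+\tfrac{256}{81}t^2\right)+\tfrac5{27}\,t\left(t-\tfrac{14}{15}\right).$$

Thus $\lambda_0=1$, after which $\lambda_1^*=5$ and $\lambda_1=16/9$. Neither factor is the reciprocal of a root of $p$, yet both the error and the residual are smaller than those of $p$.

### 4.2 Steering a Double Integrator

The second example of Owens and Jones (1977) transfers $\dot x_1=x_2$, $\dot x_2=u$ from $x(0)=0$ to $x(1)=(1,0)^T$ with least energy. Use the squared norm $|x(1)|^2+\int_0^1u^2\,dt$. The terminal defect $z=x(1)-(1,0)^T$ then obeys $z_{\ell+1}=(I-\lambda_\ell B)z_\ell$, with $\lambda_\ell^*=|z_\ell|^2/(z_\ell^TBz_\ell)$ and

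$$B=\Gamma(I+\Gamma)^{-1}=\frac1{29}\begin{pmatrix}5&6\\6&13\end{pmatrix},\qquad \Gamma=\begin{pmatrix}1/3&1/2\\1/2&1\end{pmatrix},\qquad z_0=\begin{pmatrix}-1\\0\end{pmatrix}.$$

With full extrapolation the factors alternate between $29/5$ and $29/13$, and $z_{\ell+2}=\frac{36}{65}z_\ell$. The iteration never terminates.

Rule (c) with $n=2$ takes $\lambda_0=1$ and identifies $p(t)=1-18t+29t^2$. It then selects

$$\lambda_1=9-2\sqrt{13}<\lambda_1^*=\tfrac{493}{45},\qquad \lambda_2=9+2\sqrt{13}=\lambda_2^*.$$

Hence $z_3=0$, and the optimal control $u(t)=6-12t$ is reached in three steps.

## References

Bauschke H.H., Bello Cruz J.Y., Nghia T.T.A., Phan H.M., Wang X.: 2016, 'Optimal rates of linear convergence of relaxed alternating projections and generalized Douglas-Rachford methods for two subspaces', Numer. Algorithms, 73.

Bauschke H.H., Combettes P.L., Kruk S.G.: 2006, 'Extrapolation algorithm for affine-convex feasibility problems', Numer. Algorithms, 41.

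Bauschke H.H., Deutsch F., Hundal H., Park S.-H.: 2003, 'Accelerating the convergence of the method of alternating projections', Trans. Amer. Math. Soc., 355.

Craig E.J.: 1955, 'The N-step iteration procedures', J. Math. and Phys., 34.

Fält M., Giselsson P.: 2017, 'Optimal convergence rates for generalized alternating projections', arXiv:1703.10547.

Fletcher R.: 2012, 'A limited memory steepest descent method', Math. Program., 135.

Gearhart W.B., Koshy M.: 1989, 'Acceleration schemes for the method of alternating projections', J. Comput. Appl. Math., 26.

Gonzaga C.C.: 2016, 'On the worst case performance of the steepest descent algorithm for quadratic functions', Math. Program., 160.

Karlin S., Shapley L.S.: 1953, 'Geometry of moment spaces', Mem. Amer. Math. Soc., 12.

Nemirovsky A.S.: 1992, 'Information-based complexity of linear operator equations', J. Complexity, 8.

Owens D.H., Jones R.P.: 1977, 'Quadratic optimization with bounded linear constraints', Research Report 66, Department of Control Engineering, University of Sheffield.

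Pierra G.: 1984, 'Decomposition through formalization in a product space', Math. Program., 28.

Reich S., Zalas R.: 2023, 'Polynomial estimates for the method of cyclic projections in Hilbert spaces', Numer. Algorithms, 94.

Thao N.T.: 2025, 'A residual-iteration framework for alternating projections between affine subspaces', arXiv:2505.03982 (revised 2026).

Xie Y., Liu J.-P., Sun C., Yuan Y.-X.: 2026, 'New gradient methods with 3-dimensional quadratic termination', arXiv:2602.13141.

Young D.: 1953, 'On Richardson's method for solving linear systems with positive definite matrices', J. Math. and Phys., 32.

Yuan Y.-X.: 2006, 'A new stepsize for the steepest descent method', J. Comput. Math., 24.

| METHOD | $\lambda_0,\ \lambda_1$ | ADMISSIBLE | $\lVert e_2\rVert^2$ | $\delta_2^2$ |
|---|---|---|---|---|
| Prescribed polynomial | $4/3,\ 4/3$ | no | 1.582 | 0.425 |
| Truncation | $15/14,\ 4/3$ | yes | 1.666 | 0.338 |
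| Rule (b) | $1,\ 16/9$ | yes | 1.329 | 0.266 |

Table 1: Errors and residuals for section 4.1
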